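# A Short Averaging Proof of the Motion Bounds for Unicycle Adaptive Headway Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile robot can check a feedback motion for collisions in advance if it knows a simple set that contains its whole future path. İşleyen, van de Wouw and Arslan found such sets for a kinematic unicycle under adaptive headway control. For a fixed goal, a positive control gain and a headway coefficient in $(0,1)$, the robot converges to the goal from every initial pose and stays in an explicit triangle and an explicit disk. In this paper, we give a shorter proof of this result under the same assumptions. We treat the position dynamics as a linear equation driven by the headway point. One integrating factor then shows that the robot never crosses the line along which that point travels, that forward motion persists, and that a robot moving forward is a weighted mean of its initial position and its past headway points. No goal-alignment estimate or set-invariance theorem is needed.

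## I. Introduction

Wheeled robots in warehouses and offices must decide quickly whether driving to a nearby goal is safe. When the closed-loop path is known to lie in a triangle or a disk, it is enough to compute the distance from that set to the obstacles. The safety of the robot then rests on the proof of containment, which should be easy to check and to adapt.

In this paper, we give such a proof for the adaptive headway controller of İşleyen, van de Wouw and Arslan [1]. It is built on the identity
$$\frac{d}{dt}(wx)=\dot w\,h,$$
where $x$ is the robot position, $h$ is the headway point and $w$ is a positive scalar weight.

### A. Motivation and Relevant Literature

Steering a point ahead of the wheel axle is a classical way to linearize a unicycle [2]. In [1], the offset of this point is proportional to the distance to the goal, so that the robot itself converges to the goal. The triangular bound [1, Lemma 7] is derived there from five preparatory lemmas. Two of them locate the robot between a projected and an extended position, and a third computes the dynamics of these auxiliary points. The other two estimate the derivative of the alignment between the heading and the line of sight, and deduce that forward motion persists. The subtangentiality criterion for invariant sets [3] finishes the proof.

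Related bounds are known for other unicycle controllers [4], [5]. The closest later work is on dual-headway control [6]. It expresses persistence through the derivative of the linear velocity at its zeros, and states its convex bounds on domains where the direction of travel does not change. We know of no other proof of the bound in [1] that covers all initial poses.

Several of our ingredients are borrowed. The controller and the bounding sets are from [1], as is the idea of handling a reversing robot by the monotonicity of its projection. The norm comparison (5) and the sign test for the velocity have counterparts in [6, Lemma 1 and footnote 1]. The integrating factor is the textbook one, and confinement to a convex hull is a familiar principle in consensus and pursuit problems [7], [8]. None of these works is used as a step in our proofs.

### B. Contributions and Organization of the Paper

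We reprove the main result of [1], which consists of global convergence (Proposition 1 there), the triangular bound (Lemma 7), and the circular bound with its positive inclusion (Propositions 2 and 3). There are three simplifications.

- The identity above replaces both alignment lemmas and the invariance theorem. It also proves that the headway normal is constant, which [1] observes without proof.
- The three lemmas on auxiliary points reduce to Pythagoras' theorem and a comparison of signs.
- The circular bound needs no dynamical argument of its own, because the disk is the smallest goal-centered disk containing the triangle.

Section II describes the controller and proves convergence. Section III proves the motion bounds. Section IV applies the same proof to other headway distances, and Section V concludes. We do not revisit the Lipschitz regularity of the prediction sets or the path-following simulations in [1].

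## II. Unicycle Adaptive Headway Control

In this section, we recall the controller, prove its convergence, and introduce coordinates along the line of the headway point. The goal is fixed, and we take it as the origin.

### A. Kinematic Unicycle Model and Controller

A unicycle with position $x\in\mathbb R^2$ and orientation $\theta\in\mathbb R/2\pi\mathbb Z$ obeys
$$\dot x=vu,\qquad \dot\theta=\omega,\qquad u:=(\cos\theta,\sin\theta). \tag{1}$$
We write $a^\perp$ for the rotation of a vector $a$ by $+\pi/2$. Throughout, $\kappa>0$ and $0<k<1$ are fixed; they are called $\kappa_r$ and $\kappa_\varepsilon$ in [1]. The headway distance, the headway point and, for $x\ne0$, the goal alignment are
$$\varepsilon:=k\|x\|,\qquad h:=x+\varepsilon u,\qquad c:=-\frac{u\cdot x}{\|x\|}.$$
They satisfy
$$u\cdot h=-\|x\|(c-k),\qquad u^\perp\cdot h=u^\perp\cdot x. \tag{2}$$
The controller [1, Eq. (9)] can therefore be written as
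$$v=-\kappa\,\frac{u\cdot h}{1-kc},\qquad \omega=-\kappa\,\frac{u^\perp\cdot h}{\varepsilon}, \tag{3}$$
with $v=\omega=0$ at $x=0$. Away from the goal we have $\dot\varepsilon=-kcv$, and so
$$\dot h=(v+\dot\varepsilon)u+\varepsilon\omega u^\perp=-\kappa h. \tag{4}$$

**Proposition 1** (Global Convergence). *From every initial pose, the solution of (1), (3) exists for all $t\ge0$ and satisfies*
$$h(t)=e^{-\kappa t}h(0),\qquad \|x(t)\|\le\frac{1+k}{1-k}\,e^{-\kappa t}\|x(0)\|.$$
*If $x(0)\ne0$, then $x(t)\ne0$ for all $t\ge 0$.*

*Proof.* The triangle inequality gives
$$(1-k)\|x\|\le\|h\|\le(1+k)\|x\|. \tag{5}$$
A solution starting at the goal stays there, since $\|h\|$ decreases whenever it is nonzero. For any other solution, (4) and (5) give both formulas as long as it exists with $x\ne0$. On bounded time intervals they also confine $x$ to a compact annulus that excludes the origin. The vector field is smooth there, so the solution continues for all time with $x\neq0$. ∎

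At the goal, all bounding sets below are defined to be $\{0\}$ and the claims about them are trivial. We assume $x\ne0$ from now on.

### B. Geometric Properties in Headway Coordinates

Let $\mathbf e:=h/\|h\|$, and let $\mathbf n$ be the unit normal to $\mathbf e$ on the side of the robot. If the robot is on the line $\mathbb R\mathbf e$, take $\mathbf n:=-\mathbf e^\perp$. Write
$$h=\eta\,\mathbf e,\qquad x=p\,\mathbf e+q\,\mathbf n,\qquad \eta>0,\quad q\ge0.$$
The projected and extended positions of [1] are then (see Appendix B)
$$\check x:=p\,\mathbf e,\qquad \hat x:=p\,(\mathbf e+m\mathbf n),\qquad m:=\frac{k}{\sqrt{1-k^2}}.$$
The triangular motion bound of [1] is the set $T$ given by
$$\Delta:=\operatorname{conv}(0,\check x,\hat x),\qquad
T:=\begin{cases}\operatorname{conv}(0,x,h)&\text{if }c\ge k,\\ \Delta&\text{otherwise.}\end{cases} \tag{6}$$
Our only lemma concerns a single pose and involves no dynamics.

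**Lemma 1** (Geometry of a Pose).

*(a) The numbers $v$, $c-k$ and $p-\eta$ have the same sign.*

*(b) We have $p>0$ and $x\in T\subseteq\Delta$.*

*(c) If $c=k$, then $\check x=h$ and $\hat x=x$.*

*Proof.* See Appendix A. ∎

## III. Unicycle Feedback Motion Prediction by Averaging

In this section, we show that the triangles (6) are nested along the motion. The other bounds then follow by enlarging them. We write $T(t)$ for the triangle of the pose at time $t$, and likewise for other sets.

### A. Triangular Motion Bound

**Proposition 2** (Nested Triangular Bound). *Along every solution of (1), (3),*
$$x(t)\in T(t)\subseteq T(s)\qquad\text{for all }t\ge s\ge0.$$

*Proof.* By Lemma 1(b) and time invariance, it suffices to show that $T(t)\subseteq T(0)$. With $\lambda:=v/\varepsilon$, the position obeys $\dot x=\lambda(h-x)$. The integrating factor $w(t):=\exp\int_0^t\lambda\,d\tau>0$ turns this into
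$$\frac{d}{dt}(wx)=\dot w\,h. \tag{7}$$
The direction $\mathbf e$ of $h$ is constant by Proposition 1. The component of (7) normal to $\mathbf e$ says that $w\,(x\cdot\mathbf e^\perp)$ is constant. Hence $x\cdot\mathbf e^\perp$ keeps its sign, and $\mathbf n$ is constant too.

Suppose first that $c(0)<k$. At all times, Lemma 1(a) gives
$$\dot p=-\lambda\,(p-\eta)\le0.$$
So the triangle $\Delta=p\operatorname{conv}(0,\mathbf e,\mathbf e+m\mathbf n)$ shrinks, and $T(t)\subseteq\Delta(t)\subseteq\Delta(0)=T(0)$.

Suppose now that $c(0)\ge k$, that is, $p(0)\ge\eta(0)$. The component of (7) along $\mathbf e$ gives
$$\frac{d}{dt}\big(w\,(p-\eta)\big)=-w\dot\eta=\kappa w\eta>0.$$
Thus $p\ge\eta$ at all times. By Lemma 1(a), also $c\ge k$ and $\dot w=\lambda w\ge0$ at all times. Integrating (7), we obtain
$$x(t)=\frac{x(0)+\int_0^t h(\tau)\,\dot w(\tau)\,d\tau}{1+\int_0^t\dot w(\tau)\,d\tau}.$$
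This is a weighted mean of $x(0)$ and of points $h(\tau)$ on the segment $[0,h(0)]$. Therefore all three vertices $0$, $x(t)$, $h(t)$ of $T(t)$ lie in the convex set $\operatorname{conv}(0,x(0),h(0))=T(0)$. ∎

Proposition 2 and Lemma 1(b), (c) together contain every assertion of [1, Lemma 7].

### B. Circular and Triangular Motion Prediction

Let $B(\rho)$ be the closed disk of radius $\rho$ about the goal. The two prediction sets of [1] are
$$\mathcal M_B:=\begin{cases}B(\|x\|)&\text{if }c\ge k,\\ B(\|\hat x\|)&\text{otherwise,}\end{cases}$$
$$\mathcal M_T:=\begin{cases}\operatorname{conv}\big(0,\;x,\;h+\tfrac{1-c}{1-k}\,\varepsilon u\big)&\text{if }c\ge k,\\ p\operatorname{conv}(0,\;\mathbf e+\mu\mathbf n,\;\mathbf e-\mu\mathbf n)&\text{otherwise.}\end{cases}$$
Equations (27) and (28) of [1] print $\mu=k/\sqrt{1-k}$, while the text around them uses the smaller value $\mu=m$. We allow any fixed $\mu\ge m$, which covers both.

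**Proposition 3** (Motion Prediction Sets). *Along every solution of (1), (3) and for all $t\ge s\ge0$,*
$$x(t)\in\mathcal M_B(t)\subseteq\mathcal M_B(s),\qquad x(t)\in\mathcal M_T(s).$$
*Both $\mathcal M_B(t)$ and $\mathcal M_T(t)$ lie in $B\big((3+\mu)\|x(t)\|\big)$, so they shrink to the goal exponentially.*

*Proof.* If $c\ge k$, then $\|h\|=\eta\le p\le\|x\|$, so $x$ is a vertex of $T$ farthest from the goal. Otherwise the farthest vertex is $\hat x$. Hence $\mathcal M_B$ is the smallest goal-centered disk containing $T$. Also $T\subseteq\mathcal M_T$, because $0\le\frac{1-c}{1-k}\le1$ in the first case and $\mu\ge m$ in the second. The displayed inclusions now follow from Proposition 2.

The vertices and radii involved have size at most $\|x\|+2\varepsilon$ in the first case and $(1+\mu)p$ in the second. Both are at most $(3+\mu)\|x\|$, which decays exponentially by Proposition 1. ∎

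## IV. Application: Other Headway Distances

The proof of Proposition 2 uses the sign of $v$ but never its formula, so it applies to other headway distances. Let $\varepsilon:\mathbb R^2\to\mathbb R$ be $k$-Lipschitz with $0<k<1$. Assume that it vanishes at the goal and is positive and twice continuously differentiable elsewhere. One example is $\varepsilon(x)=k\ell\tanh(\|x\|/\ell)$ with $\ell>0$, which keeps the headway point within $k\ell$ of the robot. Put $h:=x+\varepsilon(x)u$ and
$$v=-\kappa\,\frac{u\cdot h}{1+u\cdot\nabla\varepsilon},\qquad \omega=-\kappa\,\frac{u^\perp\cdot h}{\varepsilon}, \tag{8}$$
with zero inputs at the goal.

**Proposition 4** (General Headway Distance). *For such a function $\varepsilon$, Propositions 1 and 2 hold for the controller (8), with the condition $c\ge k$ in (6) replaced by $v\ge0$.*

*Proof.* The denominator of $v$ is at least $1-k>0$, and $\dot\varepsilon=v\,u\cdot\nabla\varepsilon$ gives (4). The bound $\varepsilon\le k\|x\|$ gives (5). In Appendix A, $v$ and $p-\eta$ still have the sign of $-u\cdot h$. The last equality in (9) becomes $\le$, which is all that Lemma 1(b) requires. The two proofs use nothing else. ∎

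## V. Conclusions

We have reproved the convergence of adaptive headway control and its triangular and circular motion bounds, for a fixed goal, every initial pose, $\kappa>0$ and $0<k<1$. The argument consists of one lemma of plane geometry and one linear differential identity. That identity holds whenever a robot moves along the line to its headway point, so it may also help with controllers whose headway point follows a curved path.

## References

[1] A. İşleyen, N. van de Wouw, and Ö. Arslan, "Adaptive headway motion control and motion prediction for safe unicycle motion design," arXiv:2304.02760, 2023.

[2] B. d'Andréa-Novel, G. Campion, and G. Bastin, "Control of nonholonomic wheeled mobile robots by state feedback linearization," *Int. J. Robotics Research*, vol. 14, no. 6, 1995.

[3] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, no. 11, 1999.

[4] A. İşleyen, N. van de Wouw, and Ö. Arslan, "Feedback motion prediction for safe unicycle robot navigation," arXiv:2209.12648, 2022.

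[5] A. Tarshahani, A. İşleyen, and Ö. Arslan, "Total turning and motion range prediction for safe unicycle control," arXiv:2311.12532, 2023.

[6] A. İşleyen, A. Kadu, R. van de Molengraft, and Ö. Arslan, "Adaptive dual-headway unicycle pose control and motion prediction for optimal sampling-based feedback motion planning," arXiv:2412.10350, 2024.

[7] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. IEEE Conf. Decision and Control*, 2004.

[8] D. Gekhtman, "Cyclic pursuit on compact manifolds," arXiv:1602.03259, 2016.

## Appendix: Proofs

### A. Proof of Lemma 1

(a) All three numbers have the sign of $-u\cdot h$. This follows from (2), (3) and
$$\eta\,(p-\eta)=h\cdot(x-h)=-\varepsilon\,u\cdot h.$$

(b) Since $\|x-h\|=\varepsilon$, we have
$$(p-\eta)^2+q^2=\varepsilon^2=k^2(p^2+q^2). \tag{9}$$
As $k<1$, this gives $(p-\eta)^2<p^2$, and hence $p>\eta/2>0$. Dropping the first square in (9) gives $q\le mp$, that is, $x\in[\check x,\hat x]$. If $c\ge k$, then also $h\in[0,\check x]$ by (a). So $x\in T\subseteq\Delta$ in both cases of (6).

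(c) If $c=k$, then $p=\eta$ by (a), and (9) gives $q=mp$. ∎

### B. Agreement with the Definitions in [1]

The headway tangent of [1] is $-\mathbf e$. Its headway normal is $-\mathbf e^\perp$ if $x\cdot u^\perp\le0$, and $\mathbf e^\perp$ otherwise. From $x=\eta\mathbf e-\varepsilon u$ we get
$$x\cdot u^\perp=\eta\,(\mathbf e\cdot u^\perp),\qquad x\cdot\mathbf e^\perp=\varepsilon\,(\mathbf e\cdot u^\perp).$$
These two numbers have the same sign, so that normal is our $\mathbf n$. Since $p>0$, the points $\check x=(\mathbf e\cdot x)\mathbf e$ and $\hat x=\check x+m\|\check x\|\mathbf n$ of [1, Eq. (14)] are those of Section II-B.
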